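# A short proof of the convergence of fraudulent stochastic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miclo's fraudulent algorithm is the diffusion generated by $L=U\Delta-\beta\langle\nabla U,\nabla\cdot\rangle$, where $U$ is a Morse function with minimal value $0$ on a compact manifold of dimension $m$. We give a short proof that it converges almost surely to a global minimum and that, for $m\geqslant2$, each global minimum is selected with positive probability. The proof applies submartingale convergence to explicit bump functions satisfying $LF\geqslant cF(1-F)$. It covers the optimal range $\beta>m/2-1$ and does not use the Markov property.

**Keywords:** Global optimization, fraudulent algorithms, almost sure convergence, submartingales, barrier functions.

**MSC2020:** primary: 60J60, secondary: 58J65, 60G44, 90C26.

## 1 Introduction

When the minimal value of a function is known, a gradient descent can be perturbed by a noise that vanishes exactly at the global minima. Miclo [8] called this algorithm **fraudulent** and proved its almost sure convergence. Our purpose is to derive his theorem from a single differential inequality.

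Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m\geqslant1$. (Connectedness is implicit in [8].) Let $U$ be a smooth Morse function on $M$ with $\min_M U=0$, and write $\mathcal U:=U^{-1}(0)$ for the finite set of its global minima. For $\beta\in\mathbb R$, put

$$L:=U\Delta\cdot-\beta\langle\nabla U,\nabla\cdot\rangle$$

The algorithm is a diffusion $X:=(X(t))_{t\geqslant0}$ generated by $L$. We only use that its paths are continuous and that

$$f(X(t))-\int_0^tLf(X(s))\,ds \tag{1}$$

is a martingale for every smooth $f$, hence by approximation for every $f\in\mathcal C^2(M)$.

For $x\notin\mathcal U$, let $D(x)$ be the connected component of $x$ in $M\setminus\mathcal U$. Its boundary $\partial D(x)$ is a non-empty subset of $\mathcal U$. Our assumption is

$$\beta>\frac m2-1 \tag{2}$$

**Theorem 1** *Assume (2). For every initial distribution, $X(t)$ converges a.s. to a random point $X(\infty)\in\mathcal U$ as $t\to+\infty$. Moreover, for $x_0\notin\mathcal U$ and $y\in\mathcal U$,*

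$$\mathbb P_{x_0}[X(\infty)=y]>0\quad\Longleftrightarrow\quad y\in\partial D(x_0)$$

If $m\geqslant2$, then $M\setminus\mathcal U$ is connected and $\partial D(x_0)=\mathcal U$. If $m=1$, then $\partial D(x_0)$ consists of the end points of the arc $D(x_0)$. So these are exactly the conclusions of Theorem 1 of [8]. The hypothesis there is

$$\beta>\max_{y\in\mathcal U}\frac{\lambda_1(y)+\cdots+\lambda_m(y)}{2\lambda_1(y)}-1$$

where $0<\lambda_1(y)\leqslant\cdots\leqslant\lambda_m(y)$ are the eigenvalues of the Hessian of $U$ at $y$, and it implies (2). The extension to the range (2), for $m\geqslant2$, is due to Benaïm and Miclo [2].

Both earlier proofs have three stages:

- *Trapping.* Near a global minimum, $X$ is captured with positive probability. In [8] this comes from a time change and a comparison with a Bessel process. In [2] the minimum is blown up into a sphere, the invariant measure of the angular diffusion is identified, and a theorem from the theory of stochastic persistence (see Benaïm [1]) is applied.
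- *Accessibility.* Properties of elliptic diffusions are invoked to show that $X$ reaches the traps.
- *Repetition.* The strong Markov property turns a uniformly positive probability into probability one.

This is the classical scheme of Khasminskii [7]. It was used again recently for related algorithms by Elamvazhuthi [3] and by Huynh and Engquist [6]. Here all three stages are replaced by the inequality $LF\geqslant cF(1-F)$, checked by hand on the whole of $M\setminus\mathcal U$. No comparison theorem, support theorem, elliptic theory, Feller property or Markov property is needed.

Several ingredients are borrowed. Working with the distance to a minimum rather than with $U$ comes from [2], whose formula (24) contains the leading term of (5) below. Small powers as Lyapunov functions appear in [7] and in Section 3.1 of [8]. Making a function subharmonic by composing it with a very convex one is the barrier method of Hopf and of Krylov and Safonov, see Gilbarg and Trudinger [5]. Fursikov and Imanuvilov [4] combine such a convexification with a diffeomorphism to build Carleman weights. What we have not seen elsewhere is the global inequality above for this diffusion, and the deduction of Theorem 1 from it.

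The same computations give two complements. The first one concerns the speed of convergence.

**Theorem 2** *Assume (2). There exist $C,\kappa>0$ such that, for every initial distribution, $\mathbb E[U(X(t))]\leqslant Ce^{-\kappa t}$ for all $t\geqslant0$, and $\sup_{t\geqslant0}e^{\kappa t}U(X(t))<+\infty$ a.s.*

An almost sure exponential rate was already obtained in [2], with an explicit exponent that we do not recover. The second complement shows that (2) is necessary.

**Theorem 3** *If $\beta\leqslant m/2-1$ and $X(0)\notin\mathcal U$, then a.s. $X$ does not converge to a point of $\mathcal U$.*

For $\beta<m/2-1$ this is known, from [8] when $m=1$ and from [2] when $m\geqslant2$. For $\beta=m/2-1$, Remark 6 of [2] asks whether $X$ is transient or null recurrent on $M\setminus\mathcal U$. Theorem 3 excludes transience.

Section 2 contains the whole proof of Theorem 1. The two complements are proved in Section 3.

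## 2 Proof of Theorem 1

Call a continuous function $F:M\to[0,1]$ a **detector** of $y\in\mathcal U$ if $F^{-1}(1)=\{y\}$, if $F$ vanishes on $\mathcal U\setminus\{y\}$, and if on $M\setminus\mathcal U$ it is $\mathcal C^2$ and satisfies, for some $c>0$,

$$LF\geqslant cF(1-F) \tag{3}$$

Here is the idea. Inequality (3) forces $F(X(t))$ to converge to $0$ or to $1$, and in the second case $X(t)$ converges to $y$. We will find finitely many detectors with no common zero. They cannot all tend to $0$, so one of them tends to $1$.

Besides optional stopping, we use two standard facts, see Chapter II of Revuz and Yor [10]. A continuous submartingale that is bounded above converges a.s. A continuous non-negative supermartingale stays at $0$ once it has reached $0$. We also use the chain rule

$$L[\varphi(f)]=\varphi'(f)\,Lf+\varphi''(f)\,U\|\nabla f\|^2 \tag{4}$$

We start with a local computation, valid for every $\beta$. Fix $y\in\mathcal U$ and let $r$ be the distance to $y$. As long as $r$ is positive and less than the injectivity radius, it is smooth and $\|\nabla r\|=1$. The function $r^2$ is smooth near $y$ and its Laplacian at $y$ is $2m$, so $r\Delta r=m-1+O(r)$.

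In normal coordinates $v$ centered at $y$, we have $r\nabla r=\sum_iv_i\partial_i$, and the Taylor expansion of $U$ starts with a positive definite quadratic form $Q$. Thus $U/r^2$ lies between two positive constants near $y$. Euler's identity $\sum_iv_i\partial_iQ=2Q$ then gives $r\langle\nabla U,\nabla r\rangle=(2+O(r))U$. With (4), we obtain for every fixed $a>0$, as $r\to0_+$,

$$L[r^a]=a\,\frac U{r^2}\,\big(a+m-2-2\beta+O(r)\big)\,r^a \tag{5}$$

**Lemma 4** *Assume (2). Let $y\in\mathcal U$ and $x\in M$, with either $x=y$, or $x\notin\mathcal U$ and $y\in\partial D(x)$. Then $y$ has a detector $F$ such that $F(x)>0$.*

**Proof**

Take $R>0$ less than the injectivity radius and such that $\{r\leqslant R\}\cap\mathcal U=\{y\}$. There is a diffeomorphism $\Phi$ of $M$, equal to the identity near $\mathcal U$, with $r(\Phi(x))<R$. If $x=y$, take the identity. Otherwise this is the usual homogeneity argument (Milnor [9], §4). Consider the group of diffeomorphisms of $M$ with compact support in $D(x)$. Its orbits in $D(x)$ are open, because in a chart a point can be moved to any nearby point by the flow of a constant vector field multiplied by a cut-off function. By connectedness $D(x)$ is a single orbit, and it meets $\{r<R\}$ since $y\in\partial D(x)$.

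By (2) we can fix $a\in(0,2\beta+2-m)$. For an integer $k\geqslant3$ to be chosen, set

$$W:=\left(\frac{r\circ\Phi}R\right)^a,\qquad F:=\big(\max(1-W,0)\big)^k \tag{6}$$

The compact set $K:=\{W\leqslant1\}$ meets $\mathcal U$ only at $y$, which is the only zero of $W$. In a neighborhood of $K\setminus\{y\}$, the function $W$ is smooth and $\nabla W\neq0$. Hence $F$ has all the required properties, except perhaps (3) on $K\setminus\{y\}$. On that set, (4) gives

$$LF=k(1-W)^{k-2}\Big[(k-1)\,U\|\nabla W\|^2-(1-W)\,LW\Big]$$

By (5), there are $c>0$ and an open neighborhood $\mathcal O$ of $y$ such that $W\leqslant1/2$ and $LW\leqslant-2cW$ on $\mathcal O\setminus\{y\}$. There the bracket is at least $cW$, whatever $k$. On the compact set $K\setminus\mathcal O$, the function $U\|\nabla W\|^2$ has a positive lower bound and $LW$ is bounded. So for $k$ large the bracket is at least $cW$ there too. Since $kW\geqslant1-(1-W)^k=1-F$, we conclude that on $K\setminus\{y\}$,

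$$LF\geqslant c\,(1-W)^{k-2}\,kW\geqslant cF(1-F)$$

∎

Next we check that $X$ is constant after $\tau:=\inf\{t\geqslant0:X(t)\in\mathcal U\}$, for every $\beta$. Near each $y\in\mathcal U$ we have $\|\nabla U\|^2=O(r^2)=O(U)$. Hence $LU=U\Delta U-\beta\|\nabla U\|^2\leqslant C_0U$ on $M$ for some constant $C_0$. So $e^{-C_0t}U(X(t))$ is a non-negative supermartingale, and it vanishes after $\tau$. From then on, the continuous path $X$ stays in the finite set $\mathcal U$ and cannot move.

**Lemma 5** *If $F$ is a detector of $y$, then $F(X(t))$ converges a.s. to the indicator function of the event $\{\lim_{t\to+\infty}X(t)=y\}$. This event has probability at least $\mathbb E[F(X(0))]$.*

**Proof**

For $\epsilon>0$, let $\tau_\epsilon:=\inf\{t\geqslant0:U(X(t))\leqslant\epsilon\}$, and consider

$$Z(t):=F(X(t))-c\int_0^t[F(1-F)](X(s))\,ds$$

In a neighborhood of $\{U\geqslant\epsilon\}$, $F$ coincides with an element of $\mathcal C^2(M)$. So $Z(t\wedge\tau_\epsilon)$ is a submartingale, by (1) and (3). As $\epsilon\to0_+$, $\tau_\epsilon$ increases to $\tau$, and $Z(t\wedge\tau)$ is a submartingale by bounded convergence. Now $Z(t\wedge\tau)=Z(t)$, since $X$ is constant after $\tau$ and $F(1-F)=0$ on $\mathcal U$.

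It follows that $F(X(t))$ is a submartingale with values in $[0,1]$. It has an a.s. limit $\xi$, and $\mathbb E[\xi]\geqslant\mathbb E[F(X(0))]$. From $\mathbb E[Z(t)]\geqslant\mathbb E[Z(0)]\geqslant0$ we also get

$$c\,\mathbb E\left[\int_0^{+\infty}[F(1-F)](X(s))\,ds\right]\leqslant1$$

so that $\xi(1-\xi)=0$ a.s. Finally, as $M$ is compact and $F^{-1}(1)=\{y\}$, we have $\xi=1$ if and only if $X(t)\to y$.

∎

We can now prove Theorem 1. By Lemma 4, at every point of $M$ some detector is positive. By compactness there are detectors $F_1,\dots,F_J$, of not necessarily distinct points $y_1,\dots,y_J\in\mathcal U$, such that

$$\min_M\,(F_1+\cdots+F_J)>0 \tag{7}$$

The $F_j(X(t))$ therefore cannot all tend to $0$. By Lemma 5, $X(t)$ converges a.s. to one of the $y_j$.

Let $x_0\notin\mathcal U$. If $y\in\partial D(x_0)$, Lemma 4 provides a detector $F$ of $y$ with $F(x_0)>0$, and Lemma 5 gives

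$$\mathbb P_{x_0}[X(\infty)=y]\geqslant F(x_0)>0$$

Conversely, $X$ stays in $D(x_0)$ before $\tau$ and is constant afterward. Its limit thus belongs to $\overline{D(x_0)}\cap\mathcal U=\partial D(x_0)$. Theorem 1 is proved.

## 3 Extensions

### 3.1 Proof of Theorem 2

Construct the detectors in (7) by formula (6), with a common exponent $a\leqslant2$, and let $c$ be the smallest of their constants in (3). Let $n_j$ be the number of indices $i$ such that $y_i=y_j$, and define

$$V:=1-\sum_{j=1}^J\frac{F_j}{n_j},\qquad H:=\sum_{j=1}^J\frac{F_j(1-F_j)}{n_j}$$

By (7), every $y\in\mathcal U$ is one of the $y_j$, so $V=H=0$ on $\mathcal U$. On $M\setminus\mathcal U$ we have $H>0$ by (7), and $LV\leqslant-cH<0$ by (3). At a local minimum of $V$ in $M\setminus\mathcal U$ we would have $LV=U\Delta V\geqslant0$. So $V$ attains its minimum only on $\mathcal U$, and $V>0$ on $M\setminus\mathcal U$.

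Near $y\in\mathcal U$, $F_j$ vanishes identically if $y_j\neq y$, while $(1-F_j)/r^a$ has a positive limit at $y$ if $y_j=y$. Hence $V/r^a$ and $H/r^a$ have positive limits at $y$. By compactness there are $\kappa,C_1>0$ such that $\kappa V\leqslant cH$ and $U\leqslant C_1V$ on $M$. In particular,

$$LV\leqslant-\kappa V\qquad\text{on }M\setminus\mathcal U$$

Stopping at $\tau_\epsilon$ and letting $\epsilon\to0_+$ as in Lemma 5, we find that $e^{\kappa t}V(X(t))$ is a continuous non-negative supermartingale. Its expectation is at most $\max_MV$, and its paths are a.s. bounded since they converge. Both assertions follow from $U\leqslant C_1V$.

### 3.2 Proof of Theorem 3

Fix $y\in\mathcal U$ and put $\varphi(u):=-\ln u-\sqrt u$ for $u>0$. From (5) with $a=1$ and (4), we get $L[\ln r]=(U/r^2)(m-2-2\beta+O(r))$. Adding (5) with $a=1/2$ and using $m-2-2\beta\geqslant0$, we obtain

$$-L[\varphi(r)]\geqslant\frac U{r^2}\left(\frac{\sqrt r}4+O(r)\right)$$

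So there is $R\in(0,1)$ such that on $\{0<r\leqslant R\}$ the function $\varphi(r)$ is smooth and positive and satisfies $L[\varphi(r)]\leqslant0$.

For rational numbers $s\geqslant0$ and $\delta\in(0,R)$, let $A_{s,\delta}$ be the event that $r(X(s))>\delta$, that $r(X(t))<R$ for all $t\geqslant s$, and that $X(t)\to y$. A path that starts outside $\mathcal U$, is constant after $\tau$ and converges to $y$ belongs to one of these countably many events. It suffices to show that they are negligible.

Let $\epsilon\in(0,\delta)$. On $\{\delta<r(X(s))<R\}$, stop the process $(\varphi(r(X(t))))_{t\geqslant s}$ when $r(X(t))$ leaves $(\epsilon,R)$. This gives a bounded non-negative supermartingale whose initial value is at most $\varphi(\delta)$. On $A_{s,\delta}$ its final value is $\varphi(\epsilon)$. Hence

$$\mathbb P[A_{s,\delta}]\leqslant\frac{\varphi(\delta)}{\varphi(\epsilon)}$$

and the right-hand side tends to $0$ as $\epsilon\to0_+$. Theorem 3 is proved.
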